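# Necessary and Sufficient Conditions for Pareto Efficiency in Regular Indefinite Linear Quadratic Games on a Finite Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract** We characterize Pareto efficiency in the $N$-player linear quadratic differential game with a finite horizon, constant coefficients and positive definite control weights. The state dimension is arbitrary, and neither convexity nor controllability is assumed. The Riccati solution of each weighted problem is continued through its poles, and every pole singles out a subspace of the state space. A cost vector cannot be strictly improved for all players if and only if every trajectory passes through these subspaces for some weight that has at most $N-2$ poles inside the horizon and a Riccati value no smaller than the weighted cost. For three players this reduces to an orientation test along a path of weights. We also determine for which horizons every initial state has a Pareto solution, and give a procedure that yields all Pareto efficient controls.

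**Keywords:** Pareto Efficiency, Cooperative Differential Games, Indefinite LQ Theory, Conjugate Points, S-lemma.

**JEL codes:** C61, C71, C73.

## 1 Introduction

This paper deals with $N\ge2$ players who jointly choose an open-loop control $u\in\mathcal U:=L^2([0,T];\mathbb R^m)$, $T<\infty$. Player $i$ wants to minimize

$$J_i(x_0,u):=\int_0^T\{x^\top Q_ix+2x^\top S_iu+u^\top R_iu\}\,dt+x(T)^\top F_ix(T),\tag{1}$$

where the state $x=x_u$ satisfies

$$\dot x=Ax+Bu,\qquad x(0)=x_0\in\mathbb R^n.\tag{2}$$

All matrices are constant, and $Q_i,R_i,F_i$ are symmetric. The game is *regular*, that is, $R_i>0$ for every $i$. No other sign conditions are imposed. When $x_0$ is fixed we write $J_i(u)$ and $J(u):=(J_1(u),\dots,J_N(u))$.

A control $u$ *dominates* $\hat u$ if $J(u)\le J(\hat u)$ componentwise and $J(u)\ne J(\hat u)$. An undominated control is *Pareto efficient*, and its cost vector is a *Pareto solution*. We call $c\in\mathbb R^N$ *unbeatable* if no control satisfies $J_i(u)<c_i$ for all $i$. The control $\hat u$ is *weakly efficient* if $J(\hat u)$ is unbeatable.

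Engwerda [7] gave necessary conditions for Pareto efficiency, and separate sufficient conditions that rely on convexity. For (1,2) with two players and a scalar state $x_0\neq0$, he showed that the Riccati equations of the weighted problems produce every Pareto solution. He left the non-scalar case open. Convex games are covered by [8], and for two players the S-lemma [14] justifies the use of weighted sums. With three players and two states, however, Pareto solutions may exist while every weighted sum is unbounded below (Example 3.4). Efficiency then has to be established by other means.

The closest results concern finitely many variables. For three quadratic functions, Yuan [17] and Chen and Yuan [3] obtained necessary conditions involving a combination with at most one negative eigenvalue. Agrachev and Lerario [1] compute the homology of a system of quadratic inequalities from the inertia of its combinations. Blekherman and Dunbar [2] use this to certify that three quadratic inequalities are infeasible by means of a loop of multipliers. Our use of the topology of the set of weights comes from [1, 2]. For a single quadratic functional, Kratz [12] characterized nonnegativity by an image condition on all admissible trajectories.

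Our main result, Theorem 2.5, is an image condition for games. It is necessary and sufficient for every $N$, $n$ and $x_0$, and it needs no genericity assumption. In effect, weak efficiency can always be proved by completing the square, provided that the weight may depend on the competing trajectory and the Riccati solution may have up to $N-2$ poles in $(0,T)$. Section 2 proves this and derives a test for Pareto efficiency, an existence theorem and an algorithm. Section 3 turns the three-player condition into one that no longer refers to competing controls. Section 4 contains some final comments.

## 2 Necessary and Sufficient Conditions for N Players

The elements of $\mathcal A:=\{\alpha\in\mathbb R^N\mid\alpha_i\ge0,\ \sum_i\alpha_i=1\}$ are called *weights*. We write $J_\alpha:=\sum_i\alpha_iJ_i$, and likewise for matrices and quadratic forms. The *index* of a quadratic form is the supremum of the dimensions of the subspaces on which it is negative definite.

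Given $\alpha$ and a state-control pair $(x,u)$, define the costate by $\dot\lambda=-Q_\alpha x-S_\alpha u-A^\top\lambda$, $\lambda(T)=F_\alpha x(T)$. For any other pair $(y,w)$, differentiation of $\lambda^\top y$ gives

$$\begin{aligned}&\int_t^T\{x^\top Q_\alpha y+y^\top S_\alpha u+x^\top S_\alpha w+u^\top R_\alpha w\}\,ds+x(T)^\top F_\alpha y(T)\\&\qquad=\lambda(t)^\top y(t)+\int_t^T(R_\alpha u+S_\alpha^\top x+B^\top\lambda)^\top w\,ds.\end{aligned}\tag{3}$$

So $u$ is a stationary point of $J_\alpha$ exactly when $u=-R_\alpha^{-1}(S_\alpha^\top x+B^\top\lambda)$. Such a control is an *$\alpha$-extremal*. Extremals are analytic in $t$. They are given by $x=X_\alpha\xi$, $\lambda=Y_\alpha\xi$ with $\xi\in\mathbb R^n$, where, with $\bar A_\alpha:=A-BR_\alpha^{-1}S_\alpha^\top$,

$$\begin{bmatrix}\dot X_\alpha\\ \dot Y_\alpha\end{bmatrix}=\begin{bmatrix}\bar A_\alpha&-BR_\alpha^{-1}B^\top\\ S_\alpha R_\alpha^{-1}S_\alpha^\top-Q_\alpha&-\bar A_\alpha^\top\end{bmatrix}\begin{bmatrix}X_\alpha\\ Y_\alpha\end{bmatrix},\qquad\begin{bmatrix}X_\alpha(T)\\ Y_\alpha(T)\end{bmatrix}=\begin{bmatrix}I\\ F_\alpha\end{bmatrix}.\tag{4}$$

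By (3), $X_\alpha^\top Y_\alpha$ is symmetric. Since $X_\alpha(t)$ and $Y_\alpha(t)$ have no common null vector,

$$Y_\alpha(t)\ker X_\alpha(t)=(\operatorname{Im}X_\alpha(t))^\perp.\tag{5}$$

The matrix $K_\alpha:=Y_\alpha X_\alpha^{-1}$ solves the Riccati equation of the weighted problem, except at the finitely many zeros of $\det X_\alpha$.

**Definition 2.1** A zero $t\in[0,T]$ of $\det X_\alpha$ is a *pole* of $\alpha$. Its multiplicity is $\dim\ker X_\alpha(t)$, and it is *simple* if this is one. Its *gate* is the subspace $\operatorname{Im}X_\alpha(t)$. The number of poles in the open interval $(0,T)$, with multiplicity, is $\nu(\alpha)$.

The weight $\alpha$ *intercepts* the control $w$ if $x_w$ passes through all gates, that is,

$$x_w(t)\in\operatorname{Im}X_\alpha(t)\quad\text{for all }t\in[0,T].$$

The *Riccati value* is $v(\alpha):=x_0^\top Y_\alpha(0)\xi$ if $x_0=X_\alpha(0)\xi$, and $v(\alpha):=-\infty$ if there is no such $\xi$. □

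By (3) and (5), $v(\alpha)$ is the common weighted cost of all $\alpha$-extremals from $x_0$. It equals $x_0^\top K_\alpha(0)x_0$ if $0$ is not a pole.

We need three lemmas. The first extends the S-lemma to $N$ forms. With $D$ replaced by all of $\mathcal A$ it would follow from the fixed point argument for market equilibria [4]. Its point is that a much smaller set suffices.

**Lemma 2.2** *Let $q_1,\dots,q_N$ be bounded quadratic forms on a real Hilbert space $\mathcal H$. Let $D$ consist of the weights $\alpha$ for which either $q_\alpha$ has index $0$, or $q_\alpha$ has index at most $N-2$ and its operator is not invertible. Then some $z$ satisfies $q_i(z)<0$ for all $i$ if and only if there is a continuous $\sigma:D\to\mathcal H$ with $q_\alpha(\sigma(\alpha))<0$ on $D$.*

**Proof.** For "only if", take $\sigma$ constant. For the converse, suppose that $\sigma$ exists and that $\max_iq_i\ge0$ everywhere.

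*Step 1: reduction to finite dimension.* Let $\Pi$ be the affine hull of $\mathcal A$. The set $D$ is compact. By a partition of unity we can approximate $\sigma$ by a smooth map $\tau$ on $\Pi$, with values in a finite-dimensional subspace, such that $q_\alpha(\tau(\alpha))<0$ on $D$. Every weight then has one of the following properties:

- (a) $q_\alpha(\tau(\alpha))<0$;
- (b) $q_\alpha$ is negative definite on a subspace $E$ of dimension $N-1$;
- (c) $q_\alpha$ is negative definite on a subspace $E$ with $0<\dim E<\infty$, and uniformly positive on $E^\perp$.

Each property persists, with the same $E$, under small changes of $\alpha$, $\tau$ and the forms. By compactness, finitely many subspaces $E$ suffice. Let $V$ be spanned by these and the values of $\tau$. On $V$ put $\tilde q_i(z):=q_i(z)+\varepsilon\|z\|^2$ with $\varepsilon>0$ small.

For all $\alpha$ in an open neighborhood $O\subset\Pi$ of $\mathcal A$, and all small $b\in V$, the following now holds. The form $\tilde q_\alpha$ has positive index. If it is singular, then either $\tilde q_\alpha(\tau(\alpha)+b)<0$ or its index is at least $N-1$.

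We choose $\varepsilon$ such that $\tilde q_\alpha$ is nonsingular for at least one $\alpha$. The set $\Sigma\subset O$ where it is singular is then the zero set of a nonzero polynomial. Hence $\Sigma$ is a finite union of manifolds of dimension at most $N-2$.

*Step 2: a section with regular zeros.* Let $\chi$ be smooth, positive on $(-\infty,0)$ and zero on $[0,\infty)$. Let $\Phi(\alpha)$ be the result of applying $\chi$ to the symmetric operator of $\tilde q_\alpha$. Then $\Phi$ is smooth, and its range is the negative spectral subspace $E_\alpha\ne\{0\}$. Put

$$s(\alpha):=\Phi(\alpha)(\tau(\alpha)+b)\in E_\alpha.$$

Clearly $s(\alpha)\ne0$ if $\tilde q_\alpha(\tau(\alpha)+b)<0$. Near any other point of $\Sigma$, some $N-1$ coordinates of $s$ depend submersively on $b$. By the parametric transversality theorem [11, Chapter 3], $s$ therefore has no zero on $\Sigma$ for almost every small $b$.

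Over each component of $O\setminus\Sigma$ the spaces $E_\alpha$ form a smooth vector bundle. By the same theorem, $s$ is transverse to its zero section for almost every $b$. Fix a $b$ with both properties.

*Step 3: blowing up the zeros.* Let

$$M:=\{(\alpha,\ell)\mid\alpha\in O,\ \ell\text{ a line through the origin in }E_\alpha,\ s(\alpha)\in\ell\}.$$

Over $\{s\ne0\}$ this is the graph of a smooth map. Near a zero of $s$, trivialize the bundle and use the $k=\dim E_\alpha$ components $y$ of $s$ as part of a coordinate system $(y,y')$. There $M=\{(y,y',\ell)\mid\ell\in\mathbb{RP}^{k-1},\ y\in\ell\}$. Thus $M$ is a manifold of dimension $N-1$ without boundary, and its projection to $O$ is proper.

*Step 4: a degree argument.* For a line $\ell$ spanned by a unit vector $z\in V$, let $a(\ell)$ be the weight with entries proportional to $\chi(-\tilde q_i(z))$. It is well defined because $\max_i\tilde q_i(z)\ge\varepsilon$, and it satisfies $\tilde q_{a(\ell)}(z)>0$.

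Choose $\bar\alpha\in\mathcal A$ with $s(\bar\alpha)\ne0$. Consider the maps

$$g_\theta(\alpha,\ell):=\alpha-(1-\theta)\bar\alpha-\theta a(\ell),\qquad0\le\theta\le1,$$

from $M$ to the $(N-1)$-dimensional direction space of $\Pi$. Their zeros lie over $\mathcal A$, hence in a fixed compact set. The map $g_0$ has exactly one zero, which is regular. By homotopy invariance of the degree modulo 2 [11, Chapter 5], $g_1$ has a zero.

At that zero $\alpha=a(\ell)$, so $\tilde q_\alpha$ is positive on $\ell\setminus\{0\}$. This contradicts $\ell\subset E_\alpha$. □

We return to the game. Write $q_\alpha(h):=J_\alpha(0,h)=\langle H_\alpha h,h\rangle$, with $H_\alpha$ self-adjoint. The operator $H_\alpha-R_\alpha$ is compact. Let $\mathcal U_t$ be the space of controls that vanish on $[0,t]$, and let $P_t$ be the orthogonal projection onto it. Put

$$H^t_\alpha:=R_\alpha+P_t(H_\alpha-R_\alpha)P_t.$$

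This operator represents $q_\alpha$ on $\mathcal U_t$ and is positive definite on $\mathcal U_t^\perp$. By compactness it is norm continuous in $(t,\alpha)$.

Let $Z_\alpha(t)$ be the null space of the form $q_\alpha$ restricted to $\mathcal U_t$. By (3), it consists of the $\alpha$-extremals with $\xi\in\ker X_\alpha(t)$, set to zero before time $t$. For such an element $\phi$ and any $x_0$ and $w$,

$$J_\alpha(w+\phi)=J_\alpha(w)+2(Y_\alpha(t)\xi)^\top x_w(t).\tag{6}$$

If $\xi\ne0$, the state of $\phi$ is nonzero immediately after $t$. So $\dim Z_\alpha(t)$ is the multiplicity of the pole, and the spaces belonging to different poles are linearly independent.

Finally, let $\Gamma_\alpha$ be the space of controls whose trajectory *from the origin* passes through all gates of $\alpha$. By (5) and (6), it is the $q_\alpha$-orthogonal complement of $Z_\alpha:=\sum_{0\le t<T}Z_\alpha(t)$. Part 1 of the next lemma is the Morse index theorem (cf. [10]).

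**Lemma 2.3**

1. *The index of $q_\alpha$ on $\mathcal U_t$ is the number of poles in $(t,T)$, with multiplicity.*
2. *$J_\alpha$ is convex on $w+\Gamma_\alpha$. Its infimum there is $v(\alpha)$ if $\alpha$ intercepts $w$, and $-\infty$ otherwise.*
3. *If $\alpha$ intercepts an analytic control $w$ and $J_\alpha(w)=v(\alpha)$, then $w$ is an $\alpha$-extremal.*
4. *If $t>0$ is a pole and $p\ne0$ is normal to its gate, then $w\mapsto p^\top x_w(t)$ is not constant.*
5. *On the set $\{\nu\ge1\}$ the largest pole $t_\alpha$ depends continuously on $\alpha$.*

**Proof.** "**1**." Let $i(t)$ be this index. It is locally constant away from the poles, and $i(T)=0$. If $t$ is a pole of multiplicity $k$, then $i(t)\le i(s)\le i(t)+k$ for $s$ near $t$. For $s>t$, monotonicity gives $i(s)=i(t)$. For $s<t$, the form is nonsingular on $\mathcal U_s$ and nonpositive on a subspace of $\mathcal U_t$ of dimension $i(t)+k$. Hence $i(s)=i(t)+k$.

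"**2**." The state of an element of $Z_\alpha(t)$ is first zero and then $X_\alpha(\cdot)\xi$, so $Z_\alpha\subset\Gamma_\alpha$. By part 1, $\dim Z_\alpha$ is the index plus the nullity of $q_\alpha$. No subspace on which $q_\alpha\le0$ has a larger dimension.

If $h\in\Gamma_\alpha$ and $q_\alpha(h)\le0$, then $q_\alpha\le0$ on $Z_\alpha+\mathbb Rh$, and so $h\in Z_\alpha$. Thus $q_\alpha\ge0$ on $\Gamma_\alpha$, with equality exactly on $Z_\alpha$. This proves convexity.

If $x_w$ misses a gate, (5) and (6) show that the infimum is $-\infty$. Otherwise there is an $\alpha$-extremal $e$ from $x_0$, and $w-e\in\Gamma_\alpha$. The claim follows from $J_\alpha(e+h)=v(\alpha)+q_\alpha(h)$.

"**3**." Here $w-e\in Z_\alpha$. Absorb the component in $Z_\alpha(0)$ into $e$. Then $w-e$ is analytic and vanishes near $t=0$, so $w=e$.

"**4**." By (5) and (6), the linear part of this functional is $\langle H_\alpha\phi,\cdot\rangle$ for a nonzero $\phi\in Z_\alpha(t)$. This $\phi$ is not in $Z_\alpha(0)=\ker H_\alpha$.

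"**5**." Let $\alpha_k\to\alpha$. Limits of poles are poles, so $\limsup t_{\alpha_k}\le t_\alpha$. For $t<t_\alpha$ the form $q_\alpha$ takes a negative value on $\mathcal U_t$. So does $q_{\alpha_k}$ for large $k$, whence $t_{\alpha_k}>t$. □

As $\alpha$ varies, poles may collide, split or enter at $t=0$. The spaces $\Gamma_\alpha$ nevertheless vary lower semicontinuously.

**Lemma 2.4** *If $\alpha_k\to\alpha$ and $h\in\Gamma_\alpha$, then $\operatorname{dist}(h,\Gamma_{\alpha_k})\to0$.*

**Proof.** We abbreviate the subscript $\alpha_k$ to $k$. The space $\Gamma_\alpha$ is closed and has finite codimension, so its intersection with the dense subspace $\bigcup_{\delta>0}\mathcal U_\delta$ is dense in it. We may thus assume that $h\in\mathcal U_\delta$, where $\alpha$ has no pole in $(0,\delta]$.

Let $t_1<\dots<t_r$ be the positive poles of $\alpha$. If there are none, then $h\in\Gamma_k$ for large $k$. Otherwise choose $\delta=s_0<t_1<s_1<\dots<t_r<s_r=T$. For large $k$ the operators $H_k^{s_j}$ have uniformly bounded inverses.

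Orthogonal decomposition in $\mathcal U_\delta$ gives

$$h=h_k+H_k^\delta\phi_k,\qquad h_k\in\Gamma_k\cap\mathcal U_\delta,\qquad\phi_k\in\sum_{t>\delta}Z_k(t).$$

The sequence $\phi_k$ is bounded. Write $\phi_k=\sum_j\phi_k^j$, where $\phi_k^j$ collects the poles in $(s_{j-1},s_j)$. For $s=s_j$, the operator $(H_k^s)^{-1}P_sH_k$ is the identity on $Z_k(t)$ if $t>s$, and zero on it if $t<s$. So each sequence $\phi_k^j$ is bounded too.

Any subsequence thus has a further subsequence along which each $\phi_k^j$ converges weakly, say to $\phi^j$. The poles of $\alpha_k$ in $(s_{j-1},s_j)$ tend to $t_j$. For small $\eta>0$ and large $k$ we therefore have

$$\phi_k^j\in\mathcal U_{t_j-\eta},\qquad P_{t_j+\eta}H_k\phi_k^j=0.$$

Letting first $k\to\infty$ and then $\eta\to0$ gives $\phi^j\in Z_\alpha(t_j)$. Consequently,

$$\|h-h_k\|^2=\langle h,H_k\phi_k\rangle\to\sum_j\langle h,H_\alpha\phi^j\rangle=0.\qquad\square$$

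For $c\in\mathbb R^N$ we introduce

$$d_c(\alpha):=\det\begin{bmatrix}X_\alpha(0)&x_0\\ x_0^\top Y_\alpha(0)&\alpha^\top c\end{bmatrix},$$

$$\begin{aligned}\mathcal W(c)&:=\{\alpha\in\mathcal A\mid\nu(\alpha)\le N-2,\ v(\alpha)\ge\alpha^\top c\},\\ \mathcal W_0(c)&:=\{\alpha\in\mathcal W(c)\mid\nu(\alpha)=0\text{ or }d_c(\alpha)=0\}.\end{aligned}$$

If $0$ is not a pole, $d_c(\alpha)=0$ means that $v(\alpha)=\alpha^\top c$. The function $d_c$ is analytic. Unless it vanishes identically, its zero set has dimension at most $N-2$.

**Theorem 2.5** *For the regular game (1,2), any $x_0$ and any $c\in\mathbb R^N$, the following statements are equivalent.*

1. *$c$ is unbeatable.*
2. *Every control is intercepted by a weight in $\mathcal W(c)$.*
3. *Every control is intercepted by a weight in $\mathcal W_0(c)$.*
4. *For every continuous map $\alpha\mapsto w_\alpha$ from $\mathcal A$ to $\mathcal U$, some $\alpha\in\mathcal W_0(c)$ intercepts $w_\alpha$.*

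**Proof.** The implications $4\Rightarrow3\Rightarrow2$ are immediate. If $\alpha\in\mathcal W(c)$ intercepts $w$, then $J_\alpha(w)\ge v(\alpha)\ge\alpha^\top c$ by Lemma 2.3.2. Hence $2\Rightarrow1$.

Now suppose that statement 4 fails for a family $w_\alpha$. We apply Lemma 2.2 on $\mathbb R\times\mathcal U$ to the forms

$$\hat q_i(r,u):=J_i(rx_0,u)-c_ir^2.$$

The index of $\hat q_\alpha$ is at least $\nu(\alpha)$. Its operator is a compact perturbation of an invertible one, so if it is not invertible it has a null vector $(r,u)\ne0$. By (3), $u$ is then an $\alpha$-extremal with

$$X_\alpha(0)\xi=rx_0,\qquad x_0^\top Y_\alpha(0)\xi=r\,\alpha^\top c,\qquad(\xi,r)\ne0.$$

This gives $d_c(\alpha)=0$. It follows that every $\alpha\in D$ with $v(\alpha)\ge\alpha^\top c$ belongs to $\mathcal W_0(c)$.

Thus each $\beta\in D$ either has $v(\beta)<\beta^\top c$ or does not intercept $w_\beta$. In both cases Lemma 2.3.2 provides $h^\beta\in\Gamma_\beta$ with $J_\beta(w_\beta+h^\beta)<\beta^\top c$.

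By Michael's theorem [13], a lower semicontinuous map from a metric space to the nonempty closed convex subsets of a Banach space has a continuous selection through any given point of its graph. By Lemma 2.4, $h^\beta$ therefore extends to a continuous selection $h^\beta(\alpha)\in\Gamma_\alpha$. For $\alpha$ near $\beta$ we still have $J_\alpha(w_\alpha+h^\beta(\alpha))<\alpha^\top c$.

Since $J_\alpha$ is convex on $w_\alpha+\Gamma_\alpha$, a partition of unity combines these local choices into a continuous $u:D\to\mathcal U$ with $J_\alpha(u(\alpha))<\alpha^\top c$. Lemma 2.2, with $\sigma(\alpha)=(1,u(\alpha))$, yields a pair $(r,u)$ such that $\hat q_i(r,u)<0$ for all $i$. By continuity we may take $r\ne0$. Then $J_i(u/r)<c_i$ for all $i$, so statement 1 fails. □

**Corollary 2.6** *Let $c=J(\hat u)$. Then $\hat u$ is Pareto efficient if and only if*

1. *every control is intercepted by a weight in $\mathcal W_0(c)$, and*
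2. *$\hat u$ is not dominated by an $\alpha$-extremal from $x_0$ for which $\alpha\in\mathcal W_0(c)$ has a zero entry.*

*Moreover, every weakly efficient control is an $\alpha$-extremal for a weight with $\nu(\alpha)\le N-2$.*

**Proof.** Condition 1 is weak efficiency, so both conditions are necessary. Assume condition 1, and let $J(w)\le c$. Then $w$ is weakly efficient. A convex combination of the gradients of the $J_i$ vanishes at $w$, since otherwise separation would give a common direction of descent. So $w$ is an extremal, and hence analytic.

Let $\alpha\in\mathcal W_0(c)$ intercept $w$. Then

$$J_\alpha(w)\ge v(\alpha)\ge\alpha^\top c\ge J_\alpha(w).$$

By Lemma 2.3.3, $w$ is an $\alpha$-extremal. Also $\alpha_i=0$ whenever $J_i(w)<c_i$. So condition 2 excludes every dominating control. The choice $w=\hat u$ gives the last claim. □

The theorem also explains why weighted sums suffice in the two known cases.

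**Corollary 2.7** *Suppose that some control is intercepted by no weight with $1\le\nu(\alpha)\le N-2$. Then every weakly efficient control minimizes a weighted sum. This applies if $N=2$, and for every $N$ if $n=1$.*

**Proof.** Let $\hat u$ be weakly efficient. By Theorem 2.5, $\mathcal W(J(\hat u))$ contains a weight with $\nu(\alpha)=0$. This weight intercepts all controls, so $J_\alpha\ge v(\alpha)\ge J_\alpha(\hat u)$ on $\mathcal U$.

For $N=2$ the hypothesis holds trivially. For $n=1$ every gate is $\{0\}$, so we need a trajectory without zeros in $(0,T)$. Take $w=0$ if $x_0\ne0$, and $w=B^\top$ if $x_0=0$ and $B\ne0$. If $B=0$, there are no poles. □

**Remark 2.8**

1. The piecewise continuous controls of [7] are dense in $\mathcal U$, and a control that dominates a weakly efficient one is analytic. So both classes of controls give the same unbeatable vectors and the same efficient controls.
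2. If only $R_i\ge0$, then $c$ is unbeatable if and only if it is unbeatable with $R_i+\varepsilon I$ in place of $R_i$ for every $\varepsilon>0$. In this indirect way Theorem 2.5 also characterizes weak efficiency in singular games. □

**Example 2.9** The number $N-2$ cannot be lowered. Let $N\ge3$ and $T=1$. The state $(y,z,r)\in\mathbb R^{N-2}\times\mathbb R\times\mathbb R$ starts at $(0,0,1)$ and obeys $(\dot y,\dot z)=u$, $\dot r=0$. Choose linear functions $l_1,\dots,l_{N-1}$ with $\max_il_i(y)\ge|y|$. With $y,z,r$ evaluated at time $1$, put

$$J_i:=\int_0^1|u|^2dt-|y|^2-z^2+f_i,$$

$$f_i:=r\,l_i(y)-|y|^2+z^2\quad(i<N),\qquad f_N:=|y|^2+rz.$$

By the Cauchy-Schwarz inequality, $J_i\ge f_i$. If $J(u)\le0$, then $z\le-|y|^2$ and $|y|-|y|^2+|y|^4\le0$. This forces $y=0$, then $z=0$, and then $u=0$. So $u=0$ is Pareto efficient.

If $\alpha$ intercepts $u=0$ and $v(\alpha)\ge0$, then $u=0$ is an $\alpha$-extremal by Lemma 2.3. Stationarity in $z$ gives $\alpha_N=0$. But then $q_\alpha=-|y|^2$ on the constant controls with $z=0$, so $\nu(\alpha)\ge N-2$. □

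We turn to existence. Let $T^*$ be the supremum of the horizons for which

$$\max_iJ_i(0,h)>0\quad\text{for all }h\ne0.\tag{7}$$

Conjugate points of this kind, for a maximum of quadratic forms, were studied by Dmitruk [5].

**Theorem 2.10** *For the regular game (1,2) we have $0<T^*\le\infty$, and the following holds.*

1. *If $T<T^*$, then for every $x_0$ each control is Pareto efficient or is dominated by a Pareto efficient control.*
2. *If $T=T^*$, some initial state has no unbeatable vector.*
3. *If $T>T^*$, no initial state has an unbeatable vector.*

*In particular, every initial state has a Pareto solution if and only if $T<T^*$. Moreover, $T\le T^*$ if and only if every trajectory from the origin passes through all gates of some weight with $\nu(\alpha)\le N-2$.*

**Proof.** Property (7) implies $\max_iq_i(h)\ge\kappa\|h\|^2$ for some $\kappa>0$. Otherwise there are unit vectors $h_k$, converging weakly to some $h$, with $\limsup q_i(h_k)\le0$ for all $i$. Weak lower semicontinuity and (7) give $h=0$. Then $q_i(h_k)-\langle R_ih_k,h_k\rangle\to0$, which contradicts $R_i>0$.

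For the horizon $T-t$, property (7) says that $\max_i\langle H_i^th,h\rangle>0$ for $h\ne0$. The same argument makes this inequality uniform, so it is an open condition on $t$. It holds at $t=T$ and is inherited by shorter horizons. Thus $T^*>0$, and (7) holds exactly for $T<T^*$.

"**1**." The set $\{w\mid J(w)\le J(u)\}$ is bounded and weakly closed. So $\sum_iJ_i$ has a minimizer on it, and this minimizer is Pareto efficient.

"**2**." Take $h\ne0$ with $q_i(h)\le0$ for all $i$. Let $L_i$ be the derivative of $J_i$ at $(0,h)$ with respect to both the initial state and the control. If some $L_\alpha$ were zero, (3) would make $h$ an $\alpha$-extremal with $x(0)=\lambda(0)=0$, so that $h=0$. By separation there is thus a pair $(y_0,w)$ with $L_i(y_0,w)<0$ for all $i$. Then $J_i(y_0,w+sh)\to-\infty$ as $s\to\infty$, for all $i$.

"**3**." Now $h$ can be taken in $\mathcal U_{T-T^*}$. It is not analytic, hence not an extremal, so the preceding argument works with $y_0=0$. We obtain a control $g$ with $q_i(g)<0$ for all $i$. Then $J_i(x_0,sg)\to-\infty$ for every $x_0$ and $i$.

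If $T\le T^*$, then $\max_iq_i\ge0$ on every $\mathcal U_\delta$ with $\delta>0$, and hence on $\mathcal U$. So $T\le T^*$ exactly when $c=0$ is unbeatable at $x_0=0$. There $v\equiv0$, and Theorem 2.5 gives the last claim. □

The next result extends [7, Theorem 3.9] to non-scalar systems. A static counterpart of its hypothesis appears in [9].

**Corollary 2.11** *Assume that $N=2$, or that the largest pole is simple for every weight that has a pole. Then every initial state has a Pareto solution if and only if, for some weight, the Riccati equation has a solution on $[0,T]$.*

**Proof.** A weight without poles has a positive definite $q_\alpha$, so (7) holds. Conversely, let $T<T^*$ and suppose that every weight has a pole. Pass to a horizon $T'\in(T,T^*)$. This shifts the poles by $T'-T$, so $\nu\ge1$ on $\mathcal A$. Yet $0$ is unbeatable at $x_0=0$. For $N=2$ this contradicts Theorem 2.5.

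In the other case, the gate at $t_\alpha$ is a hyperplane, and it depends continuously on $\alpha$ by Lemma 2.3.5. As $\mathcal A$ is simply connected, it has a continuous unit normal $p(\alpha)$. By Lemma 2.3.4, near any weight a fixed control $w$ satisfies $p(\alpha)^\top x_w(t_\alpha)>0$. A partition of unity gives a continuous family $w_\alpha$ that satisfies this inequality on all of $\mathcal A$. This contradicts statement 4 of Theorem 2.5. □

**Algorithm 2.12** If $T>T^*$ there are no Pareto efficient controls. Otherwise all of them are obtained as follows.

1. Solve (4) for $\alpha\in\mathcal A$, and retain the weights with $\nu(\alpha)\le N-2$.
2. For each of these, and each $\xi$ with $X_\alpha(0)\xi=x_0$, form the candidate $u=-R_\alpha^{-1}(S_\alpha^\top X_\alpha+B^\top Y_\alpha)\xi$.
3. Retain the candidates that pass the test of Corollary 2.6. If $T<T^*$, then by Theorem 2.10.1 these are simply the candidates that no other candidate dominates. □

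## 3 The Three-Player Case

In this section $N=3$. We fix $x_0$ and $c$, and write $\mathcal W$ and $\mathcal W_0$ for $\mathcal W(c)$ and $\mathcal W_0(c)$. A weight in $\mathcal W$ with $\nu(\alpha)=0$ shows by itself that $c$ is unbeatable. For the definitions and the lemma below, we assume that there is no such weight.

Every $\alpha\in\mathcal W$ then has a single, simple pole $t_\alpha$ in $(0,T)$. Let $\widetilde{\mathcal W}$ be the set of pairs $(\alpha,p)$, where $\alpha\in\mathcal W$ and $p$ is a unit normal to the gate at $t_\alpha$. By Lemma 2.3.5, this is a double cover of $\mathcal W$. Since $v(\alpha)$ is finite, $\alpha$ intercepts $w$ exactly when $p^\top x_w(t_\alpha)=0$. Put

$$f(\alpha,p):=p^\top e^{At_\alpha}x_0.$$

A *fence* is a continuous path $(\alpha(s),p(s))$ in $\widetilde{\mathcal W}$ of one of two kinds.

- A *closed fence* has $s\in[0,1]$, $\alpha(1)=\alpha(0)$ and $p(1)=-p(0)$.
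- An *open fence* has $s\in(0,1)$. At both ends $\alpha(s)$ converges to a point outside $\mathcal W$. Furthermore, $f$ is positive near one end and negative near the other.

**Lemma 3.1** *Let $(\alpha_k,p_k)\in\widetilde{\mathcal W}$ and $\alpha_k\to\alpha\notin\mathcal W$. Then, for every control $w$ and all large $k$, the numbers $p_k^\top x_w(t_{\alpha_k})$ and $f(\alpha_k,p_k)$ are nonzero and have the same sign.*

**Proof.** The index is lower semicontinuous, so $\nu(\alpha)\le1$. Suppose that $\nu(\alpha)=1$. Then $t_{\alpha_k}\to t_\alpha$, and along a subsequence $p_k$ tends to a normal $p$ of the gate at $t_\alpha$. By Lemma 2.3.4, each $u$ with $p^\top x_u(t_\alpha)=0$ is a limit of controls intercepted by $\alpha_k$. So $J_\alpha(u)\ge\alpha^\top c$ for all such $u$. These controls form a translate of $\Gamma_\alpha$, and Lemma 2.3.2 gives $\alpha\in\mathcal W$, a contradiction.

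Hence $\nu(\alpha)=0$, $t_{\alpha_k}\to0$ and $\inf J_\alpha=v(\alpha)<\alpha^\top c$. There is thus a ball, with center $u_0$ and radius $\rho>0$, on which $J_{\alpha_k}<\alpha_k^\top c$ for all large $k$. No control in this ball is intercepted by these $\alpha_k$. Write

$$p_k^\top x_w(t_{\alpha_k})=\gamma_k(\langle n_k,w\rangle+b_k),\qquad\gamma_k>0,\quad\|n_k\|=1.$$

Then $|\langle n_k,u_0\rangle+b_k|\ge\rho$. The function $n_k$ is supported in $[0,t_{\alpha_k}]$, so it tends weakly to zero. Therefore $\liminf|b_k|\ge\rho$ and $\langle n_k,w\rangle\to0$. As $f(\alpha_k,p_k)=\gamma_kb_k$, the claim follows. □

**Theorem 3.2** *In the regular game (1,2) with $N=3$, a vector $c$ is unbeatable if and only if either $\mathcal W(c)$ contains a weight with $\nu(\alpha)=0$, or else there is a fence. In the second case the fence can be chosen in the set $\{d_c=0\}$.*

**Proof.** We may assume that $\nu=1$ on $\mathcal W$.

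"$\Leftarrow$" For any control $w$, the function $s\mapsto p(s)^\top x_w(t_{\alpha(s)})$ is continuous along a fence. On a closed fence its end values are opposite. On an open fence it changes sign by Lemma 3.1. So it has a zero, and Theorem 2.5 applies.

"$\Rightarrow$" Let $\widetilde{\mathcal W}_0$ be the part of $\widetilde{\mathcal W}$ over $\mathcal W_0$, and suppose that it contains no fence.

The matrices $X_\alpha(t)$ and $Y_\alpha(t)$ are analytic near the compact set $\mathcal A\times[0,T]$. So $\widetilde{\mathcal W}_0$ and $f$ are definable in the o-minimal structure $\mathbb R_{\rm an}$. We use two facts about definable sets [15, 16]. They have finitely many components, each definable and path connected. Each point in the closure of such a set is the limit of a path in the set.

As there is no closed fence, $(\alpha,p)$ and $(\alpha,-p)$ always lie in different components. So the components come in opposite pairs.

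Let $\partial:=\overline{\mathcal W_0}\setminus\mathcal W_0$. Since $d_c$ is continuous, $\partial$ is disjoint from $\mathcal W$. On a component, the sets $\{f>0\}$ and $\{f<0\}$ cannot both have a limit point over $\partial$, for then the two facts would produce an open fence. The set $\{f=0\}$ has no such limit point, by Lemma 3.1.

From each pair we can thus select a component on which $\{f\le0\}$ has no limit point over $\partial$. The selected components form the graph of a continuous normal $p(\alpha)$ on $\mathcal W_0$.

Every $\beta\in\mathcal A$ now has a neighborhood and a control $w$ such that

$$p(\alpha)^\top x_w(t_\alpha)>0\quad\text{for all }\alpha\in\mathcal W_0\text{ in that neighborhood.}$$

For $\beta\in\mathcal W_0$ this follows from Lemma 2.3.4 and continuity. For $\beta\in\partial$ take $w=0$. Any other $\beta$ has a neighborhood that misses $\mathcal W_0$.

A partition of unity yields a continuous family $w_\alpha$ such that no $\alpha\in\mathcal W_0$ intercepts $w_\alpha$. By Theorem 2.5, $c$ is not unbeatable. □

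**Corollary 3.3** *For $N=3$ we have $T\le T^*$ if and only if some weight has $\nu(\alpha)=0$, or there is a loop of weights with $\nu=1$ along which the normal to the gate at $t_\alpha$ is reversed.*

**Proof.** Take $x_0=0$ and $c=0$. Then $\mathcal W=\{\nu\le1\}$ is closed, so there are no open fences. □

**Example 3.4** Let $e_1,e_2,e_3$ be unit vectors in the plane at mutual angles of $120^\circ$. Player $i$ controls the scalar $u_i$, and

$$\dot x=\sqrt{2/3}\,(e_1u_1+e_2u_2+e_3u_3),\qquad J_i=\int_0^T\{|u|^2+|x|^2-4(e_i^\top x)^2\}\,dt.$$

Here $BB^\top=I$ and

$$Q_\alpha=-I-r\begin{bmatrix}\cos2\theta&\sin2\theta\\ \sin2\theta&-\cos2\theta\end{bmatrix},$$

where $(r,2\theta)$ are polar coordinates on $\mathcal A$, viewed as an equilateral triangle with inradius $1$.

Put $\mu_\pm:=\sqrt{1\pm r}$ and $p_\theta:=(\cos\theta,\sin\theta)^\top$. The matrix $X_\alpha(t)$ has the eigenvalue $\cos(\mu_+(T-t))$ along $p_\theta$, and $\cos(\mu_-(T-t))$ in the orthogonal direction. For $r>1$ the latter is a hyperbolic cosine.

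Let $T>\pi/2$. Since $\mu_+\ge1$, every weight has a pole in $(0,T)$. So every weighted sum is unbounded below, at every initial state.

If also $T\le\sqrt5\,\pi/2$, then $\nu=1$ on the circle $r=4/5$. The normal is $p_\theta$, and it is reversed as $\theta$ runs from $0$ to $\pi$. If $T>\sqrt5\,\pi/2$, then $\mu_+T>3\pi/2$ for $r\ge4/5$, and $\mu_-T>\pi/2$ for $r\le4/5$. In that case $\nu\ge2$ everywhere. Corollary 3.3 gives

$$T^*=\frac{\sqrt5}{2}\,\pi.$$

Thus for $\pi/2<T<\sqrt5\,\pi/2$ every initial state has Pareto solutions, and none of them minimizes a weighted sum.

To obtain one explicitly, take $T=\pi$ and $x_0=(1,0)^\top$. For $3/4<r\le1$ there is exactly one pole, and

$$v=k_+(r)\cos^2\theta+k_-(r)\sin^2\theta,\qquad k_\pm(r):=-\mu_\pm\tan(\pi\mu_\pm).$$

On this interval $k_+$ is bounded and negative, with $k_+'<0$. The function $k_-$ rises from $-\infty$ to $0$, with $k_-'>0$. So they take a common value $\gamma$ at a unique $r^*<1$. Numerically, $r^*\approx0.803$ and $\gamma\approx-2.49$.

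The circle $r=r^*$ is a closed fence for $c=(\gamma,\gamma,\gamma)$, and its weights are strictly positive. Hence every control $w$ satisfies $J_\alpha(w)\ge\gamma$ for some strictly positive weight.

Choose $\theta^*$ with $k_+'(r^*)\cos^2\theta^*+k_-'(r^*)\sin^2\theta^*=0$. Then $v$ is stationary at $(r^*,\theta^*)$. Let $\hat u$ be the extremal of this weight. The derivative of $v$ in a direction $\delta$ tangent to $\mathcal A$ is $\delta^\top J(\hat u)$, so the three costs of $\hat u$ are equal, and therefore all equal $\gamma$. It follows that $\hat u$ is Pareto efficient. □

## 4 Concluding Remarks

For regular linear quadratic games with constant coefficients and a finite horizon, the results above answer the question about non-scalar systems raised in [7]. The weighted Riccati equations still generate all Pareto efficient controls, provided that they are continued through as many as $N-2$ interior poles. Their values and gates determine which cost vectors can be beaten. With two players no interior pole is allowed, and with one state a trajectory can avoid every gate. This is why weighted sums suffice in those cases.

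Some questions remain. For $N\ge4$ the criterion is a covering property, and we have not reduced it to a test as explicit as a fence. Algorithm 2.12 searches a finite-dimensional family of controls, but we make no claim about its complexity. Singular games are covered only for weak efficiency and only through regularization. It would be useful to describe their gates directly.

## References

[1] Agrachev A. and Lerario A., 2012, Systems of quadratic inequalities, *Proceedings of the London Mathematical Society*, vol.105, pp.622-660.

[2] Blekherman G. and Dunbar A., 2024, A topological approach to simple descriptions of convex hulls of sets defined by three quadrics, arXiv:2405.18282.

[3] Chen X. and Yuan Y., 1999, A note on quadratic forms, *Mathematical Programming*, vol.86, pp.187-197.

[4] Debreu G., 1956, Market equilibrium, *Proceedings of the National Academy of Sciences*, vol.42, pp.876-878.

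[5] Dmitruk A.V., 1984, Jacobi-type conditions for the problem of Bolza with inequalities, *Mathematical Notes*, vol.35, pp.427-435.

[6] Engwerda J.C., 2010, Necessary and sufficient conditions for Pareto optimal solutions of cooperative differential games, *SIAM Journal on Control and Optimization*, vol.48, pp.3859-3881.

[7] Engwerda J.C., 2007, Necessary and sufficient conditions for solving cooperative differential games, CentER Discussion Paper 2007-42, Tilburg University. See also [6].

[8] Engwerda J.C., 2008, The regular convex cooperative linear quadratic control problem, *Automatica*, vol.44, pp.2453-2457.

[9] Gutkin E., Jonckheere E.A. and Karow M., 2004, Convexity of the joint numerical range: topological and differential geometric viewpoints, *Linear Algebra and its Applications*, vol.376, pp.143-171.

[10] Hestenes M.R., 1951, Applications of the theory of quadratic forms in Hilbert space to the calculus of variations, *Pacific Journal of Mathematics*, vol.1, pp.525-581.

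[11] Hirsch M.W., 1976, *Differential Topology*, Springer, New York.

[12] Kratz W., 2003, Definiteness of quadratic functionals, *Analysis*, vol.23, pp.163-183.

[13] Michael E., 1956, Continuous selections I, *Annals of Mathematics*, vol.63, pp.361-382.

[14] Pólik I. and Terlaky T., 2007, A survey of the S-lemma, *SIAM Review*, vol.49, pp.371-418.

[15] van den Dries L., 1998, *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge.

[16] van den Dries L. and Miller C., 1996, Geometric categories and o-minimal structures, *Duke Mathematical Journal*, vol.84, pp.497-540.

[17] Yuan Y., 1990, On a subproblem of trust region algorithms for constrained optimization, *Mathematical Programming*, vol.47, pp.53-63.
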